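# Limits of spectral convergence rates for cyclic coordinate descent at degenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strict complementarity and twice continuous differentiability, the asymptotic rate of cyclic coordinate descent is the spectral radius of a Gauss–Seidel matrix. We show that if either hypothesis is dropped, the spectral radii of the linear pieces of the algorithm give no dimension-free bound on the rate. For every $\varepsilon\in(0,1/2]$ we construct a quadratic problem with Hessian within $\varepsilon$ of the identity and a single degenerate bound constraint. Its two Gauss–Seidel matrices, with the constraint enforced and released, have spectral radius below $\varepsilon$. Yet exact cyclic minimization converges with a rate above $1-\varepsilon$ from an open cone of starting points. With two degenerate constraints, this can happen even when the whole convex hull of the Gauss–Seidel matrices has spectral radius below $\varepsilon$. Both examples have counterparts for unit-step descent on unconstrained piecewise quadratic costs, where the second covers the entire Clarke generalized Hessian. The dimension necessarily grows as $\varepsilon\to0$, and the second example cannot be obtained with one constraint.

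## 1 Introduction

Cyclic coordinate descent is often much faster than its global guarantees suggest, and the usual explanation is local. Bilenne [1] considers twice continuously differentiable costs over products of polyhedra. Under strict complementarity the iterates settle on a face, and their rate is the spectral radius of a Gauss–Seidel matrix attached to that face. Similar results hold for composite problems, again under non-degeneracy [2, 3].

Convergence remains linear at degenerate solutions [4]. For positive definite quadratics, Gladin and Ibodova [5] recently proved that the one-sweep contraction factor of the unconstrained method stays valid in every box. That factor comes from a matrix norm, however, and may be far larger than the spectral radius.

It is therefore natural to ask how far the spectral description extends. A degenerate solution offers several candidate faces, and one may expect the worst of them to control the rate, at least roughly. For costs without a second derivative, [1, Section 3.3] proceeds in this spirit and maximizes the spectral rate over a compact set of Hessians.

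We show that such control can fail by the largest possible margin. With one degenerate constraint, both faces may predict a rate below $\varepsilon$ while the true rate exceeds $1-\varepsilon$ on an open cone (Proposition 3). With two, passing to the convex hull of the face matrices does not help (Proposition 4). The same holds for unit-step descent when the constraints are replaced by jumps in the second derivative. The examples are almost perfectly conditioned, but their dimension is large and we do not estimate it from above.

*Outline —* Section 2 describes the algorithm by a transfer function and shows that this function can be prescribed with great freedom. Section 3 constructs the examples and proves upper bounds that explain their form. Two auxiliary results are proved in the Appendix.

*Notation —* Subscripts denote coordinates and superscripts index sequences. We write $(\cdot)_+$ for the coordinatewise positive part, $\|\cdot\|$ for the Euclidean and spectral norms, and $\rho(\cdot)$ for the spectral radius. For an analytic function $F$ we set $F^*(z)=\overline{F(\bar z)}$, entry by entry, and call $F$ *real* if $F^*=F$.

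## 2 The cyclic algorithm

### 2.1 Formulation

Let $d\in\{1,2\}$ and let $E$ consist of the first $d$ columns of the $m\times m$ identity matrix. We call $H\in\mathbb R^{m\times m}$ *admissible* if it is symmetric and positive definite, has unit diagonal, and satisfies $E^\top HE=I$. Write $H=I-L-L^\top$ with $L$ strictly lower triangular. Then $E^\top L=0$.

**Problem 1 (Degenerate constraints).** Minimize $f(x)=\frac12x^\top Hx$ subject to $x_1,\dots,x_d\ge0$.

**Problem 2 (Non-twice differentiable cost).** For $\gamma>0$, minimize $f(x)=\frac12x^\top Hx+\frac\gamma2\sum_{i\le d}(x_i)_+^2$ over $\mathbb R^m$.

Both problems have the unique solution $0$, where the gradient vanishes.

**Algorithm 1 (Cyclic coordinate descent).** To obtain $x^{k+1}$ from $x^k$, visit $i=1,\dots,m$ in turn and replace $x_i$ by $x_i-\nabla_if(x)$, or by the positive part of this number if $x_i$ is constrained.

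On Problem 1 this is exact coordinate minimization. It is the cyclic algorithm of [1] with identity scaling and unit steps. In our examples $\nabla f$ is $\frac32$-Lipschitz, so the Armijo rule of [1] accepts these steps whenever its parameter is at most $\frac14$ [1, Proposition 1].

For the two problems, a sweep reads respectively

$$(I-L)x^{k+1}=L^\top x^k+E(-E^\top L^\top x^k)_+,\qquad (I-L)x^{k+1}=L^\top x^k-\gamma E(E^\top x^k)_+ .$$

With $S=(I-L)^{-1}L^\top$, both have the form

$$x^{k+1}=Sx^k+D(Cx^k)_+ . \tag{1}$$

In Problem 1, $D=(I-L)^{-1}E$ and $C=-E^\top L^\top$. In Problem 2, $D=-\gamma(I-L)^{-1}E$ and $C=E^\top$. Define

$$S_\Theta=S+D\Theta C,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_d),\quad \theta_i\in[0,1].$$

The $2^d$ matrices with all $\theta_i\in\{0,1\}$ are the linear pieces of (1), and the whole family is their convex hull.

In Problem 1, such a piece sets the coordinates with $\theta_i=1$ to zero and minimizes along the others. Its spectral radius is that of the Gauss–Seidel matrix of the corresponding principal submatrix of $H$. This is the rate that [1, Proposition 4] attaches to the face.

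In Problem 2, $S_\Theta$ is the sweep matrix of Algorithm 1 for the quadratic with Hessian $H+\gamma E\Theta E^\top$. These Hessians form the Clarke generalized Hessian of $f$ at $0$.

### 2.2 Periodic switching

The *transfer function* of (1) is the $d\times d$ matrix $G(s)=sC(I-sS)^{-1}D$. It satisfies

$$\det(I-sS_\Theta)=\det(I-sS)\,\det(I-\Theta G(s)). \tag{2}$$

Put $Z(s)=E^\top(I-L-sL^\top)^{-1}E$. Since $E^\top L=0$,

$$G(s)=I-Z(s)\ \text{ in Problem 1},\qquad G(s)=-\gamma sZ(s)\ \text{ in Problem 2}. \tag{3}$$

Fix a period $p$, and set $\alpha=2\pi/p$ and $\omega=e^{i\alpha}$. For an analytic function $G(s)=\sum_lG_ls^l$, let $G[z]$ be the operator on $p$-periodic sequences in $\mathbb C^d$ given by

$$(G[z]v)^k=\sum\nolimits_lG_lz^lv^{k-l}.$$

On *mode $j$*, meaning the sequences $k\mapsto\omega^{-jk}a$, it acts as the matrix $G(z\omega^j)$.

A *pattern* $\Pi$ is a $p$-periodic sequence of diagonal $0/1$ matrices, acting on sequences term by term. A real sequence $v$ *fits* $\Pi$ if $v_i^k>0$ where $\Pi^k_{ii}=1$ and $v^k_i<0$ elsewhere. Let

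$$\Delta(z)=\det(I-G[z]\Pi).$$

Conjugating by the map $v^k\mapsto\omega^kv^k$ shows that $\Delta(\omega z)=\Delta(z)$.

**Definition 1.** A real function $G$, analytic near the disc $|s|\le r'$, is *locked* on $\Pi$ in this disc if there is $z_0\in(0,r')$ such that:

- the zeros of $\Delta$ in the closed disc are exactly the $p$ points $z_0\omega^j$, and they are simple;
- the kernel of $I-G[z_0]\Pi$ contains a sequence that fits $\Pi$.

This property survives real analytic perturbations of $G$ that are uniformly small on the disc. Indeed, Rouché's theorem leaves one simple zero near each $z_0\omega^j$ and no others. The zero near $z_0$ is real by symmetry. The kernel there is one-dimensional and hence varies continuously.

**Proposition 1 (Locked sequences).** *Suppose that the transfer function of (1) is locked on $\Pi$ in a disc of radius $r'$ with $r'\rho(S)<1$. Then, for a nonempty open cone of feasible starting points, the sequence $(Cx^k)$ fits $\Pi$ and $z_0^k\|x^k\|$ stays between two positive constants.*

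*Proof.* Let $T$ be the delay $(Tw)^k=w^{k-1}$ on $p$-periodic sequences, so that $G[z]=C(I-zTS)^{-1}zTD$. Let $M=S_{\Pi^{p-1}}\cdots S_{\Pi^0}$. The operator $T(S+D\Pi C)$ is block cyclic, whence

$$\det(I-z^pM)=\det\big(I-zT(S+D\Pi C)\big)=\det(I-z^pS^p)\,\Delta(z).$$

Thus $z_0^{-p}$ is a simple eigenvalue of $M$ and all other eigenvalues have smaller modulus. Consequently the matrices $M_k=z_0^kS_{\Pi^{k-1}}\cdots S_{\Pi^0}$ are bounded in $k$.

Take $v$ in the kernel of $I-G[z_0]\Pi$ fitting $\Pi$, and set $w=(I-z_0TS)^{-1}z_0TD\Pi v$. Then $Cw=v$ and $w^k=M_kw^0$. If $x^0$ is close to $w^0$, then $M_kx^0$ stays close to the periodic sequence $w^k$, uniformly in $k$. In particular $CM_kx^0$ has the signs of $v^k$. Induction in (1) gives $z_0^kx^k=M_kx^0$.

Since (1) is positively homogeneous, this proves the claim on an open cone in $\mathbb R^m$. In Problem 1, neither $Cx^0$ nor $x^1$ depends on the first $d$ coordinates of $x^0$, because $L^\top E=0$. These coordinates may therefore be taken positive. ∎

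### 2.3 Hessians with a prescribed transfer function

For parameters $c\in(0,1)$ and $t>0$, let

$$\xi=\xi(s)=\frac{1-s}{1-cs},\qquad \Lambda=\{iy:\ y\in\mathbb R,\ |y|\ge t\}.$$

The next result asks only that a polynomial be small on a fixed compact set disjoint from $\Lambda$. Its degree and its values on $\Lambda$ are unrestricted.

**Proposition 2 (Realization).** *There are a compact set $K\subset\mathbb C\setminus\Lambda$ and a number $\eta>0$, depending only on $c$ and $t$, with the following property. Let $0<\beta\le c/2$, and let $\Phi$ be a real $d\times d$ matrix polynomial with $\|\Phi\|\le\eta$ on $K$. Then some admissible $H$ satisfies $\|H-I\|<2\sqrt c$, $\rho(S)=c$, and*

$$Z(s)=I+\beta(1-\xi)\big(I+\xi^2\Phi(\xi)\big). \tag{4}$$

*Proof.* Lemma 2 in the Appendix provides $K$ and $\eta$. It also provides a real strictly lower triangular matrix $N$ and a real matrix $b$ with $d$ orthonormal columns such that

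$$\|N+N^\top\|\le c/2,\qquad b^\top(I-\xi N)^{-1}b=I+\xi^2\Phi(\xi).$$

The matrix $W=cI-N-N^\top-\beta(1-c)bb^\top$ is positive semidefinite. Let $B=\big(\sqrt{\beta(1-c)}\,b,\ W^{1/2}\big)$, so that $BB^\top=cI-N-N^\top$, and set

$$H=\begin{pmatrix}I&-B^\top\\-B&I-N-N^\top\end{pmatrix},\qquad L=\begin{pmatrix}0&0\\B&N\end{pmatrix}.$$

Then $\|H-I\|\le\sqrt{3c/2}+c/2<2\sqrt c$.

The Schur complement of the leading identity block in $I-L-sL^\top$ is

$$I-N-sN^\top-sBB^\top=(1-cs)(I-\xi N).$$

At $s=1$ it equals $(1-c)I$, so $H$ is positive definite and admissible. For every $s$ it is triangular, so $\det(I-sS)$ is a power of $1-cs$ and $\rho(S)=c$. Finally, block inversion gives

$$Z(s)=I+\frac{\beta(1-c)s}{1-cs}\,b^\top(I-\xi N)^{-1}b,$$

which is (4) because $1-\xi=(1-c)s/(1-cs)$. ∎

## 3 Asymptotic convergence rates

*Terminology —* A sequence converges *with exact rate* $\lambda$ if $\lambda^{-k}\|x^k\|$ stays between two positive constants. The *worst asymptotic rate* $R$ of a problem is the supremum of $\limsup_k\|x^k\|^{1/k}$ over its feasible starting points.

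In the slow Gauss–Seidel examples of Oswald [6] and of Sun and Ye [7], the spectral radius is itself close to one, so the spectral prediction is correct. For general dynamical systems, stable linear pieces can combine into a system that is not asymptotically stable [8, 9]. The heavy-ball method exhibits this on a piecewise quadratic cost [10]. The next two propositions obtain a maximal separation between the pieces and the whole for a monotone descent method on an almost perfectly conditioned convex problem. We know of no earlier separation of this kind.

**Proposition 3 (One constraint or one jump).** *Let $d=1$ and $\varepsilon\in(0,1/2]$. Each of Problems 1 and 2 has an instance with $\|H-I\|<\varepsilon/2$, and $\gamma<\varepsilon/2$ for Problem 2, such that:*

1. *$\rho(S_0)<\varepsilon$ and $\rho(S_1)<\varepsilon$;*
2. *for some $\lambda\in(1-\varepsilon,1)$, Algorithm 1 converges with exact rate $\lambda$ from every point of a nonempty open cone of feasible points.*

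**Proposition 4 (Two constraints or two jumps).** *For $d=2$, Proposition 3 holds with its first conclusion replaced by*

$$\rho(S_\Theta)<\varepsilon\qquad\text{for all }(\theta_1,\theta_2)\in[0,1]^2 .$$

The proofs, in Sections 3.1 and 3.2, are guided by the classical idea of harmonic balance. Taking the positive part of a sinusoid roughly halves its fundamental component. A resonance with $G\approx2$ can thus sustain an oscillation, whereas by (2) the two linear pieces detect only the values $G=\infty$ and $G=1$.

For $d=2$ we place a resonance in one off-diagonal entry of $G$ and its reciprocal in the other. They cancel for every constant $\Theta$. The positive part moves the signal to other frequencies and so avoids the cancellation.

### 3.1 Two limit models

Let $p=4l+3$ with $l\ge1$. For each $d$ we construct a pattern $\Pi$ and an entire family of operators $\Gamma(u)$ on $p$-periodic sequences with the following property.

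**(P)** The function $\Delta_\infty(u)=\det(I-\Gamma(u)\Pi)$ has no zero in $[0,1)$ and a simple zero at $1$. The kernel of $I-\Gamma(1)\Pi$ contains a sequence that fits $\Pi$.

*The case $d=1$ —* Let $\Pi$ be the pattern fitted by $v^k=\cos\alpha k$. It selects the indices $|k|\le l$ modulo $p$. In the orthonormal basis $\sqrt{2/p}\,(\cos\alpha k,\sin\alpha k)$ of the modes $\pm1$, the compression of $\Pi$ is $\operatorname{diag}(a_1,a_2)$, where

$$a_{1,2}=\frac1p\sum_{|k|\le l}(1\pm\cos2\alpha k)=\frac1{2p}\Big(p-1\pm\frac1{\cos(\pi/p)}\Big).$$

Hence $0<a_2<\frac12<a_1<1$, and $\mu=1/a_1-1$ lies in $(0,1)$. Set

$$\psi(u)=i\pi u+(4u-3u^2)\log\mu .$$

Let $\Gamma(u)$ act as $1-e^{\psi(u)}$ on mode $1$, as $1-e^{\psi^*(u)}$ on mode $-1$, and as $0$ on the other modes.

For real $u$, write $1-e^{\psi(u)}=\sigma_1+i\sigma_2$. In the above basis $\Gamma(u)$ is a rotation composed with a dilation, with eigenvalues $\sigma_1\pm i\sigma_2$. Therefore

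$$\Delta_\infty(u)=(1-a_1\sigma_1)(1-a_2\sigma_1)+a_1a_2\sigma_2^2 .$$

For $0\le u\le\frac12$ we have $\operatorname{Re}e^{\psi(u)}\ge0$. For $\frac12\le u<1$ we have $4u-3u^2>1$, so $|e^{\psi(u)}|<\mu$. In both cases $\sigma_1<1/a_1$, and thus $\Delta_\infty(u)>0$.

At $u=1$ we have $\sigma_1=1/a_1$, $\sigma_2=0$ and $\sigma_1'=-2\mu\log\mu>0$, so the zero is simple. Finally $\Gamma(1)\Pi v=v$, which proves (P).

*The case $d=2$ —* Let $v_1^k=\cos(\alpha k+1)$ and $y=(v_1)_+$. The $p$ numbers $|v_1^k|$ are distinct and nonzero, since $p$ is odd and $\pi$ is irrational. Consider

$$y^{k+1}-2\cos\alpha\;y^k+y^{k-1}. \tag{5}$$

We have $v_1^{k+1}+v_1^{k-1}=2\cos\alpha\;v_1^k$ with $\cos\alpha>0$. So at most one neighbor $k'$ of $k$ has $v_1^{k'}v_1^k<0$. Expression (5) equals $|v_1^{k'}|$ if such a neighbor exists, and $0$ otherwise. The map $k\mapsto k'$ is an involution, so (5) attains its maximum at exactly one index per period.

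Define the circulant operator

$$(Q_2w)^k=w^{k+1}-2\cos\alpha\;w^k+w^{k-1}-\nu\sum_{j=0}^{p-1}w^j,$$

with $\nu$ chosen so that $\nu\sum_jy^j$ lies strictly between the two largest values of (5). It annihilates the modes $\pm1$. The sequence $v_2=Q_2y$ has one positive entry per period, and all its other entries are negative.

Since $(v_2)_+$ is a single impulse, a unique real circulant $Q_1$ maps it to $v_1$. This circulant vanishes on all modes except $\pm1$. Let $\Pi=\operatorname{diag}(\Pi_1,\Pi_2)$ be the pattern fitted by $v=(v_1,v_2)$, and put

$$\Gamma(u)=\begin{pmatrix}0&uQ_1\\Q_2&0\end{pmatrix}.$$

The operator $Q_1\Pi_2Q_2\Pi_1$ has rank one and fixes $v_1$. Hence $\Delta_\infty(u)=1-u$ and $\Gamma(1)\Pi v=v$, which proves (P).

### 3.2 Construction of the examples

Set $c=\varepsilon^2/16$. The number $\xi(r\omega)$ is purely imaginary exactly when

$$cr^2-(1+c)r\cos\alpha+1=0 .$$

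For large $p$ the smaller root $r$ is real and exceeds $1$, and it tends to $1$ as $p\to\infty$. Fix $p=4l+3\ge7$ so that $1<r<1/(1-\varepsilon)$. In particular $r<1/\varepsilon<1/c$.

Let $t=|\xi(r\omega)|$, and take $K$ and $\eta$ from Proposition 2. The map $\xi$ sends the disc $|s|\le r$ onto a disc whose boundary crosses the imaginary axis at $\pm it$. Thus $r\omega^{\pm1}$ are the only points of $|s|\le r$ mapped into $\Lambda$.

Let $n$ be a large integer, and set $\beta=\gamma=1/n$ and $\delta=n^{-6}$. Constants in $O(\cdot)$ will not depend on $n$. By (3) and (4), the transfer functions supplied by Proposition 2 are

$$G=gI+\kappa\,\Phi(\xi), \tag{6}$$

where

$$\begin{aligned}
g&=-\beta(1-\xi), & \kappa&=-\beta\xi^2(1-\xi) &&\text{in Problem 1},\\
g&=-\beta s\big(1+\beta(1-\xi)\big), & \kappa&=-\beta^2s\,\xi^2(1-\xi) &&\text{in Problem 2}.
\end{aligned}$$

In both cases $g=O(1/n)$ on $|s|\le1/\varepsilon$. Let $\chi=\xi^2(1-\xi)^2$. Substituting $s=(1-\xi)/(1-c\xi)$ shows that $\chi/\kappa$ and $g\chi/\kappa$ are polynomials in $\xi$ of degree at most two, with coefficients $O(n^2)$.

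The $p$ points $\xi(r\omega^j)$ are distinct, closed under conjugation, and different from $0$ and $1$. By interpolation we can therefore fix polynomials in $\xi$, all divisible by $\chi$, as follows.

- For $d=1$, take $q$ with $q(\xi(r\omega))=1$ and $q(\xi(r\omega^{-1}))=0$.
- For $d=2$, take real $q_1,q_2$ such that $q_i(\xi(r\omega^j))$ is the eigenvalue of $Q_i$ on mode $j$.

For a real, zero-free analytic function $A$ of $\xi$, define the real function

$$G_A=1-(1-g)e^{h},\qquad h=\psi(\delta qA)+\psi^*(\delta q^*A)\qquad(d=1), \tag{7}$$

$$G_A=\begin{pmatrix}g&\sqrt\delta\,q_1A\\ \sqrt\delta\,q_2/A&g\end{pmatrix}\qquad(d=2). \tag{8}$$

Finally, let $\ell(\xi)=-\log(1+\xi^2/t^2)$, with the principal logarithm. This function is real and analytic on $\mathbb C\setminus\Lambda$.

**Lemma 1 (Resonance).** *Let $A=e^{\ell/n}$. For all large $n$, the function $G_A$ of $s$ is locked on the pattern $\Pi$ of Section 3.1 in some disc of radius $r'<r$.*

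The proof is in the Appendix.

*Proof of Propositions 3 and 4.* We first record two estimates for $A=e^{\tilde\ell/n}$. They hold uniformly over all real polynomials $\tilde\ell$ with $|\tilde\ell-\ell|\le1$ on $K$.

First, $\Phi_A=(G_A-gI)/\kappa$ is a real entire function of $\xi$, and $\|\Phi_A\|=O(1/n)$ on $K$. Indeed, $A$ and $1/A$ are entire, and they are $O(1)$ on $K$. For $d=1$, the function $h/\chi$ is entire because $\psi(0)=0$, and on $K$

$$\Phi_A=\frac{(1-g)\chi}{\kappa}\cdot\frac{1-e^h}{\chi}=O(n^2\delta).$$

For $d=2$, the nonzero entries of $\Phi_A$ are $\sqrt\delta\,(\chi/\kappa)(q_i/\chi)A^{\pm1}$, which are $O(n^2\sqrt\delta)$ on $K$.

Second, for large $n$ and all $|s|\le1/\varepsilon$,

$$1-G_A=(1-g)e^h\ne0\qquad(d=1), \tag{9}$$

$$\det(I-\Theta G_A)=(1-\theta_1g)(1-\theta_2g)-\theta_1\theta_2\,\delta q_1q_2\ne0\qquad(d=2), \tag{10}$$

where (10) holds for all $(\theta_1,\theta_2)\in[0,1]^2$. Neither statement needs a bound on $A$.

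We now make three choices in order.

1. Fix $n$ so large that $\beta\le c/2$, that Lemma 1 applies, that (9) or (10) holds, and that $\|\Phi_A\|\le\eta/2$ on $K$ for every $\tilde\ell$ as above. This fixes $r'$.

2. The domain $\mathbb C\setminus\Lambda$ is simply connected and contains the compact set $K\cup\xi(\{|s|\le r'\})$. By Runge's theorem, $\ell$ is a locally uniform limit of polynomials on this domain. Averaging each polynomial with its conjugate makes it real. Choose $\tilde\ell$ so close to $\ell$ on that compact set that $G_A$, with $A=e^{\tilde\ell/n}$, is still locked.

3. Let $\Phi$ be a Taylor polynomial of the entire function $\Phi_A$. If its degree is high enough, then $\|\Phi\|\le\eta$ on $K$, and $G=gI+\kappa\Phi$ is as close to $G_A$ as we wish on $|s|\le1/\varepsilon$. So $G$ can be kept locked. By compactness in $(s,\Theta)$, it also retains the nonvanishing property (9) or (10).

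Proposition 2 yields an admissible $H$ with transfer function $G$, with $\|H-I\|<\varepsilon/2$, and with $\rho(S)=c<\varepsilon$. By (2), $\det(I-sS_\Theta)$ has no zero in $|s|\le1/\varepsilon$ for the required values of $\Theta$. Hence $\rho(S_\Theta)<\varepsilon$.

Proposition 1 gives the exact rate $\lambda=1/z_0>1/r>1-\varepsilon$ on an open cone. We have $\lambda<1$ because Algorithm 1 converges on these strongly convex problems. ∎

**Remark 1 (Robustness).** The transfer function depends continuously on $H$, uniformly on $|s|\le1/\varepsilon$. The conclusions therefore hold for all admissible matrices near the one constructed, including rational ones. In Problem 1, each constraint is enforced and released infinitely often along the slow sequences.

**Remark 2 (Synchronous and random implementations).** In the examples, $\|x-\nabla f(x)\|\le\varepsilon\|x\|$. The synchronous algorithm with unit steps thus contracts $\|x\|$ by a factor $\varepsilon$ at every iteration. A uniformly random coordinate update contracts $\|x\|^2$ in expectation by a factor $1-(1-\varepsilon^2)/m$. Of these three implementations, only the cyclic one is slow.

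**Remark 3 (Non-twice differentiable costs).** The bound proposed in [1, Section 3.3] maximizes over all symmetric matrices between a strong convexity matrix and a block-diagonal Lipschitz matrix. That set is larger than the generalized Hessian, and we do not refute the bound. Proposition 4 shows that the set cannot be reduced to the convex hull of the Hessians that actually occur. Maximizing spectral radii over a compact convex set containing all those Hessians is therefore not in itself a valid way to bound the rate.

**Remark 4 (Dimension).** Splitting the lower triangle dyadically gives $\|L\|\le\lceil\log_2m\rceil\,\|H-I\|$. Each sweep satisfies

$$\|x^{k+1}\|\le\|L\|\big(\|x^{k+1}\|+\|x^k\|\big)+\gamma\|x^k\|,$$

with $\gamma=0$ in Problem 1. If $\gamma\le\frac14$, a rate above $\frac12$ forces $\|L\|>\frac16$. Any example with the conditioning of Propositions 3 and 4 must therefore have $\lceil\log_2m\rceil>1/(3\varepsilon)$.

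### 3.3 Upper bounds for a single constraint

For $d=1$, one additional matrix restores dimension-free control. Thus, for small $\varepsilon$, the midpoint $S_{1/2}$ cannot be added to Proposition 3, and Proposition 4 uses the least possible number of constraints.

The proof combines a standard multiplier argument [11] with theorems on omitted values, a tool familiar from simultaneous stabilization [12]. We use the sharp form of Landau's theorem [13, 14]: if $F$ is analytic in the unit disc and omits $0$ and $1$, then

$$(1-|w|^2)\,|F'(w)|\le2|F(w)|\,\big(\big|\log|F(w)|\big|+C_0\big),\qquad C_0=4.3768\ldots \tag{11}$$

**Proposition 5 (Two and three matrices).** *Consider Problem 1 or 2 with $d=1$ and any admissible $H$. Let $\rho_2=\max\{\rho(S_0),\rho(S_1)\}$ and $\rho_3=\max\{\rho_2,\rho(S_{1/2})\}$. Then*

$$R\le2m\,\rho_2\qquad\text{and}\qquad R\le7\rho_3 .$$

*Moreover, for every $\bar\rho\in(0,1)$ there is $\bar R<1$, independent of $m$ and $H$, such that $\rho_3\le\bar\rho$ implies $R\le\bar R$ in Problem 1.*

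*Proof.* Let $P=1-G=\det(I-sS_1)/\det(I-sS_0)$. We claim that $R\le1/r$ for any $r>0$ such that $r\rho(S)<1$ and, for some $\vartheta\ge0$,

$$\operatorname{Re}\big[(1-\vartheta s)P(s)\big]>0\qquad\text{on }|s|=r. \tag{12}$$

Put $y^k=(Cx^k)_+$, $\nu^k=(-Cx^k)_+$ and $\nu^{-1}=0$. By (1), as formal power series,

$$\sum\nu^ks^k=P(s)\sum y^ks^k-C(I-sS)^{-1}x^0 .$$

Let $Y_J^2=\sum_{k\le J}r^{2k}(y^k)^2$. Truncating $y$ after index $J$ does not change the coefficients of order at most $J$. Since $y^k\nu^k=0$, Parseval's identity on $|s|=r$ gives

$$0\ge\sum_{k\le J}r^{2k}y^k(\nu^k-\vartheta\nu^{k-1})\ge c_1Y_J^2-c_2Y_J,$$

with $c_1>0$ and $c_2$ independent of $J$. So $r^ky^k$ is bounded. By (1), $r^kx^k$ is bounded too, which proves the claim.

On $|s|<1/\rho_2$, write $P=e^h$ with $h(0)=0$. Condition (12) holds with $\vartheta=0$ as soon as $|\operatorname{Im}h|<\pi/2$ on the circle. Factoring the two determinants gives $|\operatorname{Im}h|\le2m\arcsin(\rho_2|s|)$. Hence $R\le\rho_2/\sin(\pi/(4m))\le2m\rho_2$.

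By (2), $\det(I-sS_{1/2})=\frac12(1+P)\det(I-sS)$. For any $\bar\rho>\rho_3$, the function $F(w)=-P(w/\bar\rho)$ therefore omits $0$ and $1$ in the unit disc. By (11), $|dh/dw|\le2(|h|+C_0)/(1-|w|^2)$. Integration along a radius yields

$$|h|\le\frac{2C_0|w|}{1-|w|}.$$

At $|w|=1/7$ this is less than $\pi/2$. Thus $R\le7\bar\rho$, and letting $\bar\rho\downarrow\rho_3$ gives $R\le7\rho_3$.

In Problem 1 we have $P=Z$, so $P(1)=(H^{-1})_{11}\ge1$. For $|s|=1$ and $s\ne1$, the matrix

$$\frac{I-L-sL^\top}{1-s}=\frac{H}{1-s}+L^\top$$

has Hermitian part $I/2$. The $(1,1)$ entry of its inverse is $(1-s)P$, which consequently satisfies

$$\operatorname{Re}\big[(1-s)P\big]\ge\tfrac12\big|(1-s)P\big|^2\qquad(|s|=1). \tag{13}$$

Fix $\bar\rho\in(0,1)$. Consider all functions analytic on $|s|<1/\bar\rho$ that omit $0$ and $-1$ and satisfy $P(0)=1$, $P(1)\ge1$ and (13). By the theorems of Montel and Hurwitz, this family is compact for locally uniform convergence.

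For each member, $\operatorname{Re}[(1-s)P]>0$ on the unit circle except at $s=1$, and $\operatorname{Re}P>0$ near that point. Hence

$$(1-\vartheta s)P=\vartheta(1-s)P+(1-\vartheta)P$$

has positive real part on the whole unit circle when $\vartheta<1$ is close enough to $1$. Condition (12) then holds for some $r\in(1,1/\bar\rho)$ throughout a neighborhood of this member. A finite cover of the family gives $\bar R<1$. ∎

## Appendix: proofs and auxiliary results

*Proof of Lemma 1.* For $d=2$ we first conjugate $G_A$ by $\operatorname{diag}(1,\sqrt\delta)$, so that its off-diagonal entries become $\delta q_1A$ and $q_2/A$. This changes neither $\Delta$ nor the signs of kernel vectors.

Since $\Delta(\omega z)=\Delta(z)$, it suffices to work in the convex sector

$$\Sigma=\{z:\ |z|\le r,\ |\arg z|\le\pi/p\}.$$

*A local variable.* As a function of $s$, $1+\xi^2/t^2$ has simple zeros at $r\omega^{\pm1}$, no other zeros, and its only pole at $1/c$. For $j\not\equiv\pm1$, the function $\ell(\xi(z\omega^j))$ is therefore analytic near $\Sigma$. The two functions

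$$\ell_\pm(z)=\ell(\xi(z\omega^{\pm1}))+\log(1-z/r)$$

are logarithms of rational functions without zeros or poles on $\Sigma$. So they too extend analytically to a neighborhood of $\Sigma$.

For $z\in\Sigma\setminus\{r\}$, put $u(z)=\delta(1-z/r)^{-1/n}$. Then

$$\delta A(\xi(z\omega^{\pm1}))=u(z)\,e^{\ell_\pm(z)/n},\qquad A(\xi(z\omega^j))=1+O(1/n)\quad(j\not\equiv\pm1). \tag{14}$$

Let $\Gamma_n(z,u)$ be the operator obtained from $G_A[z]$ by substituting $u\,e^{\ell_\pm(z)/n}/\delta$ for the value of $A$ on the modes $\pm1$. It is analytic for $z$ near $\Sigma$ and $u\neq0$, and $G_A[z]=\Gamma_n(z,u(z))$.

Two limits hold as $n\to\infty$.

(a) Uniformly for $2\delta\le|u|\le2$ and $|1-z/r|\le2^{-n}$, we have $\Gamma_n(z,u)-\Gamma(u)\to0$. This follows mode by mode from (7), (8), (14), the estimate $g\to0$, and the interpolation conditions on $q,q_1,q_2$. For $d=2$, the entry $q_2/A$ tends to $0$ on the modes $\pm1$ because there $q_2\to0$ and $1/A$ is bounded.

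(b) Uniformly for $z\in\Sigma\setminus\{r\}$ with $|u(z)|<2\delta$, we have $\Delta(z)\to1$. Indeed, $2^{-1/n}\le|u(z)|/\delta<2$, so $A$ and $1/A$ are bounded on all modes. For $d=1$ it follows that $G_A[z]\to0$. For $d=2$ the lower left block is bounded and the other three tend to $0$.

Note that $|u(z)|\ge2\delta$ is equivalent to $|1-z/r|\le2^{-n}$.

*The zero $z_0$.* By (P), there is $\tau\in(0,\frac12)$ such that $1$ is the only zero of $\Delta_\infty$ at distance at most $\tau$ from $[0,1]$. On the disc $|u-1|\le\tau$, define

$$z(u)=r\big(1-(\delta/u)^n\big),\qquad \Delta_n(u)=\det\big(I-\Gamma_n(z(u),u)\,\Pi\big).$$

By (a), these analytic functions converge uniformly to $\Delta_\infty$. For large $n$, $\Delta_n$ thus has exactly one zero $u_n$ in the disc. It is simple, and $u_n\to1$.

For real $u$ we have $z(u)\in(0,r)$, and $\Delta_n(u)=\Delta(z(u))$ is real. Hence $u_n$ is real, and $z_0=z(u_n)\in(0,r)$ is a simple zero of $\Delta$. The real operators $G_A[z_0]$ converge to $\Gamma(1)$, and the kernel of $I-\Gamma(1)\Pi$ is one-dimensional. So for large $n$ the kernel of $I-G_A[z_0]\Pi$ contains a sequence that fits $\Pi$.

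*Absence of other zeros.* Let $z\in\Sigma$ with $|z|\le z_0$, and let $u=u(z)$. Since $|1-z/r|\ge1-z_0/r$, we have $|u|\le u_n$. Also $|\arg u|\le\pi/(2n)$. For large $n$, $u$ therefore lies within $\tau$ of $[0,1]$. There are three cases.

- If $|u|<2\delta$, then $\Delta(z)\ne0$ by (b).
- If $|u|\ge2\delta$ and $|u-1|\ge\tau$, then $|\Delta_\infty(u)|$ is bounded below independently of $n$, and $\Delta(z)\ne0$ by (a).
- If $|u-1|<\tau$, then $z=z(u)$ and $\Delta(z)=\Delta_n(u)$, which vanishes only for $z=z_0$.

The zeros of $\Delta$ in $|z|\le z_0$ are thus exactly the points $z_0\omega^j$. As zeros are isolated, the same is true in a slightly larger disc of radius $r'<r$. ∎

The last lemma uses triangular Toeplitz matrices with small symmetric part and large skew part. Such matrices appear in Kahan [15] and underlie Oswald's examples [6]. The general principle that nilpotent operators can approximate normal operators with large spectrum is due to Herrero [16].

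**Lemma 2.** *Given $c\in(0,1)$ and $t>0$, there are a compact set $K\subset\mathbb C\setminus\Lambda$ and $\eta>0$ with the following property. For every real $d\times d$ matrix polynomial $\Phi$ with $\|\Phi\|\le\eta$ on $K$, there are a real strictly lower triangular matrix $N$ and a real matrix $b$ with $d$ orthonormal columns such that*

$$\|N+N^\top\|\le c/2,\qquad b^\top(I-\xi N)^{-1}b=I+\xi^2\Phi(\xi).$$

*Proof.* For $a\in(0,1)$, let $\varphi(w)=\frac c{2\pi}\arctan(aw)$. This function is analytic near the closed unit disc. There it satisfies $|\operatorname{Re}\varphi|\le c/8$ and has only one zero, a simple one at the origin. Set

$$K=\{1/\varphi(w):|w|=1\},\qquad \eta=\frac{c^2}{128\max_{|w|=1}|\varphi'/\varphi|}.$$

The value $\varphi(w)$ is purely imaginary only if $w$ is. Thus $K$ meets the imaginary axis only at $\pm2\pi i/(c\operatorname{artanh}a)$. Choose $a$ so close to $1$ that these points have modulus less than $t$. Then $K\cap\Lambda=\emptyset$.

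Write $\Phi(\xi)=\sum_{k=0}^J\Phi_k\xi^k$, and denote the Taylor coefficients of a function $F$ by $[w^j]F$. Let $N_0$ be the strictly lower triangular block Toeplitz matrix with blocks $([w^{i-j}]\varphi)\,I_d$ for $0\le j<i\le J$. Then $N_0+N_0^\top$ is a Toeplitz section with symbol $2\operatorname{Re}\varphi$, so its norm is at most $c/4$.

Let $V=\frac c8(I_d,0,\dots,0)^\top$ and $U=(U_0,\dots,U_J)$, where

$$U_j=\frac{16}{c}\cdot\frac1{2\pi i}\oint_{|w|=1}\Phi\big(1/\varphi(w)\big)\,\frac{\varphi'(w)}{\varphi(w)}\,w^j\,dw .$$

These matrices are real. The same integral vanishes for $j>J$, because the integrand then has no pole. Bessel's inequality gives $\|U\|\le\frac{16}c\,\eta\max|\varphi'/\varphi|=c/8$.

The $j$th block of $N_0^kV$ is $\frac c8([w^j]\varphi^k)I_d$. Therefore, for every $k\ge0$, with $\Phi_k=0$ when $k>J$,

$$UN_0^kV=\frac2{2\pi i}\oint_{|w|=1}\Phi(1/\varphi)\,\varphi^{k-1}\varphi'\,dw=2\Phi_k .$$

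That is, $U(I-\xi N_0)^{-1}V=2\Phi(\xi)$. Now take

$$N=\begin{pmatrix}0&0&0\\V&N_0&0\\0&U&0\end{pmatrix},\qquad b=\frac1{\sqrt2}\begin{pmatrix}I_d\\0\\I_d\end{pmatrix}.$$

Then $\|N+N^\top\|\le c/4+\|U\|+\|V\|\le c/2$, and

$$b^\top(I-\xi N)^{-1}b=I+\tfrac12\xi^2U(I-\xi N_0)^{-1}V=I+\xi^2\Phi(\xi).\qquad∎$$

## References

1. O. Bilenne, "Asymptotic convergence rates for coordinate descent in polyhedral sets," arXiv:1509.05125, 2015.
2. Q. Klopfenstein, Q. Bertrand, A. Gramfort, J. Salmon, and S. Vaiter, "Model identification and local linear convergence of coordinate descent," arXiv:2010.11825, 2020.
3. Q. Bertrand, Q. Klopfenstein, P.-A. Bannier, G. Gidel, and M. Massias, "Beyond L1: Faster and better sparse models with skglm," arXiv:2204.07826, 2022.
4. Z.-Q. Luo and P. Tseng, "On the convergence of the coordinate descent method for convex differentiable minimization," *J. Optim. Theory Appl.*, vol. 72, 1992.
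5. E. Gladin and E. Ibodova, "Boundary geometry and global rates of cyclic coordinate descent for SVM duals," arXiv:2609.39240, 2026.
6. P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, 1994.
7. R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, 2021.
8. V. Carmona, E. Freire, E. Ponce, and F. Torres, "The continuous matching of two stable linear systems can be unstable," *Discrete Contin. Dyn. Syst.*, vol. 16, 2006.
9. W. P. Heath, J. Carrasco, and M. de la Sen, "Second-order counterexamples to the discrete-time Kalman conjecture," *Automatica*, vol. 60, 2015.
10. L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.
11. G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.
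12. V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.
13. J. A. Hempel, "The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky," *J. London Math. Soc.* (2), vol. 20, 1979.
14. J. A. Jenkins, "On explicit bounds in Landau's theorem. II," *Canad. J. Math.*, vol. 33, 1981.
15. W. Kahan, "Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$," *Proc. Amer. Math. Soc.*, vol. 39, 1973.
16. D. A. Herrero, "Normal limits of nilpotent operators," *Indiana Univ. Math. J.*, vol. 23, 1974.
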